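\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ee}{\mathrm{e}}

\title{Reduction of multilevel block Toeplitz systems with sum-of-squares symbols to scalar Toeplitz systems by polynomial aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$-level block Toeplitz matrices whose $d\times d$ symbol is a sum of Hermitian squares, $\f=b^Hb$, where $b$ is a rectangular matrix polynomial of degree at most $r$ and $\det\f\not\equiv0$. Nothing is assumed about the zero set, the order of the zeros, or the number of vanishing eigenvalues. We prove that every such matrix can be aggregated into scalar ones: there are finitely many banded grid transfer operators whose Galerkin matrices are exactly scalar Toeplitz and which together give a uniformly convergent two-grid method. Their number, their bandwidth and the convergence rate are bounded in terms of $k,d,r$ alone, provided that all partial dimensions exceed a threshold depending on the same three integers. Under the same assumptions, the scalar symbols determine the smallest eigenvalue of the block matrix up to a constant factor. We also obtain a preconditioner with uniformly bounded condition number. For a matrix of order $N$ it costs $O(N\log N)$ operations with FFTs, and a variant costs $O(N)$ operations in exact arithmetic. The constants come from a compactness argument and are not explicit.
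\end{abstract}

65N55, 65F08, 15B05, 13P10

\section{Introduction}\label{sec:intro}

This paper asks whether a large block Toeplitz linear system can be replaced, at no essential loss, by Toeplitz systems with scalar entries. Multilevel block Toeplitz matrices come from translation invariant discretizations with several unknowns per cell, such as high order finite elements, splines of reduced regularity, and discretized systems of differential equations.

For scalar symbols with suitable isolated zeros, V-cycle optimality in matrix algebras was proved in \cite{ADS,AD}. Methods that keep a matrix-valued symbol on all grids are analyzed in \cite{DFFSS,BDFF22}, again under conditions on the zeros. An and Su \cite{AS} and Bolten, Donatelli, Ferrari and Furci \cite{BDFF} proposed to remove the block structure in one step. In \cite{BDFF} the symbol $\f$ has a single vanishing eigenvalue at a single point, the unknowns of each block are aggregated along the null vector $q$, and the coarse symbol is the scalar function $q^H\f q$. This is effective for the second order problems tested there. A constant vector can fail, however, already for a zero of order four (Subsection~\ref{ssec:ex1}). In several variables the zeros can also fill curves or surfaces, and different eigenvalues can vanish at different rates.

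Our main goal is to show that the reduction to scalar problems survives all these degeneracies if one uses several polynomial vectors in place of one constant vector. Let $\f=b^Hb$ be a $d\times d$ symbol in $k$ variables, with $b$ a matrix polynomial of degree at most $r$ and $\det\f\not\equiv0$. Theorem~\ref{thm:main} gives a set $\Q$ of at most $m$ vector polynomials, independent of $n$, such that
\begin{equation}\label{eq:intro}
\gamma^{-1}\,T_n(\f)^{-1}\;\le\;\sum_{q\in\Q}P_q\,T_{n-\deg q}(q^H\f q)^{-1}P_q^H\;\le\;m\,T_n(\f)^{-1}
\qquad\text{if }\min_i n_i\ge n_0 .
\end{equation}
Here $P_q$ is the banded matrix of multiplication by $q$. The numbers $m,\gamma,n_0$ and the bound on $\deg q$ depend only on $k,d,r$. They are therefore uniform in every anisotropy, penalty or material parameter contained in the symbol.

Formula \eqref{eq:intro} has the form of the auxiliary space preconditioners of Hiptmair and Xu \cite{HX}, which rest on the potentials of the de Rham complex. The parameter-robust methods of \cite{Sch,LWXZ} likewise need a local description of a near kernel. The content of \eqref{eq:intro} is that suitable potentials always exist in our class. For invertible block circulant matrices, an $LDL^H$ factorization of the symbol already separates the problem into scalar ones. The difficulty is the boundary, which cannot be removed by passing to a circulant or $\tau$ preconditioner \cite{NSV}.

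A further goal is to draw consequences for the same class of matrices. Theorem~\ref{thm:cost} shows that a system of order $N$ can be solved to relative accuracy $\epsilon$ with $O(N\log(1/\epsilon))$ exact arithmetic operations, uniformly in the symbol. Theorem~\ref{thm:eig} reads the order of the smallest eigenvalue from the scalar symbols. This order is classically tied to the order of the zeros \cite{Serra}. In our setting the exponent is always rational, but it need not be an integer.

Several ingredients have earlier sources. Inequality \eqref{eq:intro} is a form of the stable division property, which Shalit \cite{Shalit} introduced for other norms. The local division argument of Lemma~\ref{lem:local} combines his rescaling of Gr\"obner bases with a limit at fixed Hilbert function. A uniform division theorem of this kind is proved by Ding, Fang and Tang \cite[Theorem C]{DFT}, and we claim no novelty for that step. Local norms of symbols go back to H\"ormander \cite{Hor}, and the boundary estimate adapts the hole-filling device of Widman \cite{Wid}. The contribution here is the passage from local division to a box with exact supports and no logarithmic loss, together with one finite family of aggregation vectors that serves all frequencies and scales.

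Section~\ref{sec:prelim} fixes the notation and recalls the abstract convergence theorem. Section~\ref{sec:analysis} constructs the grid transfer operators and contains all the main proofs. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} discusses the limits of the results.

\section{Two-grid methods with several coarse spaces}\label{sec:prelim}

Let $A$ be positive definite and put $\|u\|_A^2=u^HAu$. Let $P_1,\dots,P_m$ have full column rank, set $A_j=P_j^HAP_j$, and let $M_j$ be a Hermitian approximation of $A_j^{-1}$. Algorithm~\ref{alg} is one step of the two-grid method (TGM) for $Au=g$.

\begin{algorithm}[h]
\caption{TGM with coarse spaces $P_1,\dots,P_m$}\label{alg}
\begin{algorithmic}
\STATE 0. Apply a pre-smoother with iteration matrix $V_{\rm pre}$.
\STATE 1. For $j=1,\dots,m$, set $u\leftarrow u+P_jM_jP_j^H(g-Au)$.
\STATE 2. Apply a post-smoother with iteration matrix $V_{\rm post}$.
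\end{algorithmic}
\end{algorithm}

With $S_j=P_jM_jP_j^HA$, the iteration matrix is ${\rm TGM}=V_{\rm post}(I-S_m)\cdots(I-S_1)V_{\rm pre}$. We use the additive Schwarz identity: if the $G_j$ are positive definite and the ranges of the $\Phi_j$ span the whole space, then
\begin{equation}\label{eq:schwarz}
u^H\Big(\sum_j\Phi_jG_j^{-1}\Phi_j^H\Big)^{-1}u=\min\Big\{\sum_jw_j^HG_jw_j:\ \sum_j\Phi_jw_j=u\Big\}.
\end{equation}
The next result is standard \cite{Xu}. We include the short proof.

\begin{theorem}\label{thm:abstract}
Assume that
\begin{itemize}
\item[(a)] $\|V_{\rm pre}\|_A\le1$ and $\|V_{\rm post}\|_A\le1$;
\item[(b)] $\kappa^{-1}A_j^{-1}\le M_j\le A_j^{-1}$ for all $j$;
\item[(c)] every $u$ can be written as $u=\sum_jP_jw_j$ with $\sum_j\|P_jw_j\|_A^2\le\gamma\|u\|_A^2$.
\end{itemize}
Then $(\kappa\gamma)^{-1}A^{-1}\le\sum_jP_jM_jP_j^H\le mA^{-1}$ and $\|{\rm TGM}\|_A^2\le1-(\kappa\gamma m^2)^{-1}$.
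\end{theorem}

\begin{proof}
In the $A$ inner product $0\le S_j\le I$. This and \eqref{eq:schwarz} give the first claim. Let $u_0=u$, $u_j=(I-S_j)u_{j-1}$ and $t_j=\|S_j^{1/2}u_{j-1}\|_A$. Then $\|u_{j-1}\|_A^2-\|u_j\|_A^2\ge t_j^2$ and $\|S_j^{1/2}u\|_A\le t_1+\dots+t_j$. Hence
\[
(\kappa\gamma)^{-1}\|u\|_A^2\le\sum_j\|S_j^{1/2}u\|_A^2\le m^2\big(\|u\|_A^2-\|u_m\|_A^2\big).\qedhere
\]
\end{proof}

We call (c) the \emph{approximation property}.

\subsection{Multilevel block Toeplitz matrices and polynomial norms}

Degrees are taken in each variable separately, unless stated otherwise. For $n=(n_1,\dots,n_k)$ let $T_n(\f)=(\hat\f_{x-y})_{0\le x,y\le n}$, where the $\hat\f_j$ are the Fourier coefficients of $\f$. The order of this matrix is $N=d\prod_i(n_i+1)$. Our standing assumption is
\begin{equation}\label{eq:gram}
\f(\theta)=b(\ee^{\iota\theta})^Hb(\ee^{\iota\theta}),\qquad b(z)=\sum_{j\in\{0,\dots,r\}^k}b_jz^j,\quad b_j\in\C^{s\times d},\qquad\det\f\not\equiv0 .
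\end{equation}
Such a $b$ is called \emph{admissible}. The last condition says that $bu\ne0$ for every nonzero vector polynomial $u$. Only the lengths $|b(z)v|$ will matter. Replacing the block row $[b_j]_j$ by the square root of its Gram matrix, we may therefore take $s=d(r+1)^k$.

We identify $u\in\C^N$ with the polynomial $u(z)=\sum_{0\le x\le n}u_xz^x$. We write $\|\cdot\|$ for the $\ell^2$ norm of the coefficients, which equals the $L^2$ norm on the torus $\T^k$. Thus
\begin{equation}\label{eq:energy}
u^HT_n(\f)u=\|bu\|^2 .
\end{equation}
The signs $\lesssim$ and $\simeq$ hide constants that depend only on $k,d,r$ and on the stated degree bounds.

For $|\zeta|=1$ and $0<\delta\le1$, let $B(\zeta,\delta)=\{\zeta\ee^{\iota t}:|t|\le\delta\}$. A \emph{cell} is a product $B$ of such arcs, with half-widths $\delta=(\delta_1,\dots,\delta_k)$. We denote by $\|G\|_B^2$ the mean of $|G|^2$ over $B$.

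\begin{lemma}\label{lem:poly}
Let $G$ be a polynomial with values in an inner product space and $a$ a scalar polynomial, both of degree at most $p$. For every cell $B$ and every $\xi\in B$,
\[
\|G\|_B^2\simeq\max_B|G|^2\simeq\sum_\alpha\delta^{2\alpha}\big|\partial^\alpha G(\xi)/\alpha!\big|^2,\qquad\|aG\|_B\simeq\|a\|_B\|G\|_B ,
\]
with constants depending only on $k$ and $p$.
\end{lemma}

\begin{proof}
In the variables $(z_i-\xi_i)/(\xi_i\delta_i)$, the arcs and their limiting segments form a compact family of nondegenerate curves. So the Gram matrices of the monomials are uniformly bounded and uniformly positive definite, which gives the first claim. For scalar $G$ the second claim follows by compactness of the unit spheres of coefficients. In general, sum over an orthonormal basis.
\end{proof}

\section{Polynomial Aggregation: Convergence Analysis}\label{sec:analysis}

In Subsection~\ref{ssec:transfer} we construct vectors $q$ that split every polynomial of bounded degree stably on every cell. It then remains to decompose an arbitrary $u\in\C^N$ into polynomials of bounded degree, multiplied by scalar wave packets supported in the box. Multiplying the entries of $u$ by a partition of unity does not achieve this, since it can violate a stiff constraint between the components. We use instead an interpolation property, proved locally in Subsection~\ref{ssec:local}. Subsection~\ref{ssec:one} shows that this property yields the decomposition in one variable, with constants independent of the coefficient space. This allows an induction on the variables in Subsection~\ref{ssec:several}. The last three subsections contain the main theorem and its consequences.

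\subsection{Grid Transfer Operators and Scalar Coarse Symbols}\label{ssec:transfer}

For a nonzero $q\in\C[z]^d$ with degree vector $\deg q\le n$, let $P_q$ be the matrix of $w\mapsto qw$ on scalar polynomials of degree at most $n-\deg q$. For constant $q$ this is the aggregation operator $I\otimes q$ of \cite{BDFF}.

\begin{lemma}\label{lem:galerkin}
We have $P_q^HT_n(\f)P_q=T_{n-\deg q}(\tilde f_q)$, where $\tilde f_q(\theta)=q(\ee^{\iota\theta})^H\f(\theta)q(\ee^{\iota\theta})$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, both sides have the quadratic form $w\mapsto\|bqw\|^2$.
\end{proof}

\begin{lemma}\label{lem:gen}
For every $D_1$ there is $D_2=D_2(k,d,r,D_1)$ with the following property. Each admissible $b$ has a set $\Q_0(b)$ of at most $D_2$ nonzero vector polynomials of degree at most $D_2$ such that, for every cell $B$ and every $h\in\C[z]^d$ of degree at most $D_1$, there are scalar polynomials $a_q$ with
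\[
h=\sum_{q\in\Q_0(b)}a_qq,\qquad\deg(a_qq)\le D_2,\qquad\sum_q\|a_q\,bq\|_B^2\lesssim\|bh\|_B^2 .
\]
\end{lemma}

\begin{proof}
Let $J(\xi)$ be the matrix that maps the coefficients of $h$ to the Taylor coefficients of $bh$ at $\xi$. Its rows are indexed by pairs $j=(l,\alpha)$ of a component and a multi-index, and we write $\delta^j=\delta^\alpha$. Its entries are polynomials in $\xi$, and it has full column rank for every $\xi$.

For each set $\sigma$ of $d(D_1+1)^k$ rows, let $J_\sigma$ be the corresponding square submatrix and $\Delta_\sigma=\det J_\sigma$. For $i\in\sigma$, let $F_{\sigma,i}(\xi,z)$ be the vector polynomial in $z$ whose coefficients form the $i$-th column of the adjugate of $J_\sigma(\xi)$. Define $\Q_0(b)$ as the set of nonzero polynomials among
\begin{equation}\label{eq:q}
q_{\sigma,i,\beta}(z)=\frac1{\beta!}\,\partial_\xi^\beta F_{\sigma,i}(\xi,z)\Big|_{\xi=z}.
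\end{equation}
Their number and their degrees are bounded in terms of $k,d,r,D_1$.

Given $B$, choose $\sigma$ and $\xi_0\in B$ that maximize $|\Delta_\sigma(\xi_0)|\prod_{j\in\sigma}\delta^j$. By Cramer's rule, the $j$-th Taylor coefficient of $bF_{\sigma,i}(\xi,\cdot)$ at $\xi$ is the determinant of $J_\sigma(\xi)$ with row $i$ replaced by row $j$. By maximality, its modulus is at most $|\Delta_\sigma(\xi_0)|\,\delta^i/\delta^j$ for all $\xi\in B$. Lemma~\ref{lem:poly} gives
\[
|b(z)F_{\sigma,i}(\xi,z)|\lesssim\delta^i|\Delta_\sigma(\xi_0)|\qquad(\xi,z\in B).
\]
Applying Lemma~\ref{lem:poly} in the variable $\xi$, we obtain $\delta^\beta\max_B|bq_{\sigma,i,\beta}|\lesssim\delta^i|\Delta_\sigma(\xi_0)|$.

Now invert $J_\sigma(\xi_0)$ and expand $F_{\sigma,i}(\cdot,z)$ at the point $z$. This yields
\[
h(z)=\sum_{i\in\sigma}\frac{(J(\xi_0)h)_i}{\Delta_\sigma(\xi_0)}F_{\sigma,i}(\xi_0,z)
=\sum_{i\in\sigma}\sum_\beta\frac{(J(\xi_0)h)_i}{\Delta_\sigma(\xi_0)}(\xi_0-z)^\beta q_{\sigma,i,\beta}(z).
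\]
Since $\delta^i|(J(\xi_0)h)_i|\lesssim\|bh\|_B$ and $|(\xi_0-z)^\beta|\lesssim\delta^\beta$ on $B$, each term has the required bound.
\end{proof}

\subsection{Local Interpolation Property}\label{ssec:local}

Let $E$ and $F$ be complex vector spaces, and let $b(z)=\sum_{j=0}^rb_jz^j$ be a polynomial in \emph{one} variable with linear maps $b_j:E\to F$ as coefficients. Later $E$ and $F$ will consist of polynomials in the other variables. Given an inner product norm $|\cdot|$ on $F$, $\zeta\in\C$ and $\delta>0$, put
\[
\|g\|_{\zeta,\delta}^2=\sum_a\delta^{2a}\big|g^{(a)}(\zeta)/a!\big|^2,\qquad g\in F[z].
\]
This is the mean of $|g|^2$ on the circle $|z-\zeta|=\delta$. Quantities computed from a second inner product norm $|\cdot|'\le|\cdot|$ carry a prime.

\begin{definition}
We say that $b$ has property $\mathcal I(D,C)$ from $|\cdot|$ to $|\cdot|'$ if, for all $\zeta\in\C$, $\delta>0$ and $u\in E[z]$, there is $h\in E[z]$ with
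\[
\deg h\le D,\qquad h(\zeta)=u(\zeta),\qquad\|bh\|'_{\zeta,\delta}\le C\|bu\|_{\zeta,\delta},
\]
and if the same holds for the reversed polynomial $z^rb(1/z)$.
\end{definition}

The following lemma is the base case of the induction.

\begin{lemma}\label{lem:local}
There are $D$, $C$ and $0<\rho<1$, depending only on $k,d,r$, such that for every admissible $b$ and every $u\in\C[z_1,\dots,z_k]^d$ there is a vector polynomial $h$ with
\[
\deg_{z_1}h\le D,\qquad h=u\ \text{ on }\{z_1=0\},\qquad\|(bh)(\rho\,\cdot)\|\le C\|bu\| .
\]
\end{lemma}

\begin{proof}
Otherwise there are admissible $b^{(j)}$ for which the claim fails with $D=C=1/\rho=j$. We show that it holds with fixed constants along a subsequence.

Let $S=\C[z_0,\dots,z_k]$, graded by total degree, and homogenize $b^{(j)}$ to degree $kr$. Since $b^{(j)}$ is injective, the dimension of the degree $t$ part of $M^{(j)}=b^{(j)}S^d\subset S^s$ does not depend on $j$. Along a diagonal subsequence, $M^{(j)}_t$ converges in the Grassmannian to a space $M_t$, for every $t$. By continuity $M=\bigoplus_tM_t$ is a graded submodule of $S^s$.

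Order the monomials $z^\alpha e_l$ lexicographically by $(l,\alpha_0,\dots,\alpha_k)$. Let $(g_\nu)$ be a finite homogeneous Gr\"obner basis of $M$, with leading terms $m_\nu$. The monomials of degree $t$ divisible by no $m_\nu$ span a complement $N_t$ of $M_t$ \cite[Theorem 15.3]{Eis}. Fix an integer $K\ge2$ larger than the total degrees of all $g_\nu$. For $R\ge2$ put $\rho_i=R^{K^{k-i}-K^k}$, so that $\rho_0=1$ and $\rho_i\le1/2$ for $i\ge1$. Define
\[
\Big|\sum c_{\alpha,l}z^\alpha e_l\Big|_*=\sum|c_{\alpha,l}|\,R^{lK^{k+1}}\prod_i\rho_i^{\alpha_i},
\]
and use the same norm without the factor $R^{lK^{k+1}}$ for scalar polynomials. In each degree less than $K$, these weights order the monomials lexicographically, with ratios at least $R$. We can thus fix $R$ so that $|g_\nu-m_\nu|_*\le\frac14|m_\nu|_*$ for all $\nu$. For large $j$ there are then $g_\nu^{(j)}=b^{(j)}q_\nu^{(j)}$, homogeneous of the same degree as $g_\nu$, with $|g_\nu^{(j)}-m_\nu|_*\le\frac12|m_\nu|_*$.

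Let $g\in S^s$ be homogeneous of degree $t$. Sorting its monomials gives $g=\sum a_\nu m_\nu+g'$, with $g'\in N_t$ and $\sum|a_\nu|_*|m_\nu|_*+|g'|_*=|g|_*$. Replacing $m_\nu$ by $g_\nu^{(j)}$ leaves an error of norm at most $\frac12|g|_*$. Repeating on the error and summing the series, we get
\[
g=\sum_\nu a_\nu g_\nu^{(j)}+g'',\qquad g''\in N_t,\qquad\sum_\nu|a_\nu|_*\,|g_\nu^{(j)}|_*\le3|g|_* .
\]
In particular $M_t^{(j)}+N_t=S^s_t$. The sum is direct because $\dim M_t^{(j)}=\dim M_t$. Hence $g''=0$ whenever $g\in M_t^{(j)}$.

Apply this to the homogenization of $b^{(j)}u$ and set $z_0=1$, which preserves $|\cdot|_*$. By injectivity $u=\sum a_\nu q_\nu^{(j)}$. Take $h=\sum a_\nu(0,z_2,\dots,z_k)q_\nu^{(j)}$ and $\rho=\min_i\rho_i$. Then $\deg_{z_1}h\le K$, $h=u$ on $\{z_1=0\}$, and
\[
\|(b^{(j)}h)(\rho\,\cdot)\|\le|b^{(j)}h|_*\le3|b^{(j)}u|_*\le C\|b^{(j)}u\| .
\]
The last step is the Cauchy--Schwarz inequality, and $C$ does not depend on $j$ or $u$.
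\end{proof}

\subsection{Decomposition in One Variable}\label{ssec:one}

In this subsection $b$ has one variable and coefficients $b_j:E\to F$. Implied constants depend only on $r,D,C$ and on the degree bound $p$ when it occurs.

A \emph{cutoff of scale} $\ell$ is a function $\chi:\Z\to[0,1]$ whose backward differences satisfy $|\nabla^a\chi|\le c_a\ell^{-a}$. The absolute constants $c_a$ are fixed large enough to allow transitions from $0$ to $1$ over a length $\ell/32$. Let $\ell\ge1$ and $\delta=1/\ell$. For a sequence $G=(G_x)_{x\in\Z}$ of polynomials $G_x=\sum_{i=0}^pG_{x,i}z^i$, define
\[
\Sigma G=\sum_xz^xG_x,\qquad(\Lambda G)_x=zG_x-G_{x-1},\qquad(\chi G)_x=\chi(x)G_x ,
\]
where $\Sigma G$ is a formal series. These operations commute with multiplication by $b$. For $F$-valued $G$ we also put
\[
\Gamma_y(t)=\sum_{i=0}^pG_{y-i,i}\,t^i,\qquad e_y(G)=\|\Gamma_y\|_{1,\delta}.
\]
Note that $e_y(G)$ depends only on the $G_x$ with $y-p\le x\le y$.

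\begin{lemma}\label{lem:calc}
Let $\chi$ be a cutoff of scale $\ell$.
\begin{itemize}
\item[(i)] $|(\Sigma G)_y|\le e_y(G)$ and $e_y(\chi G)\lesssim e_y(G)$.
\item[(ii)] $\Sigma\Lambda G=0$ and $e_y(\Lambda G)=\delta\,e_{y-1}(G)$.
\item[(iii)] If $G$ is $K$-periodic and $\hat G_\zeta=\sum_{x\bmod K}\zeta^xG_x$, then
$\sum_{y\bmod K}e_y(G)^2=K^{-1}\sum_{\zeta^K=1}\|\hat G_\zeta\|_{\zeta,\delta}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $(\Sigma G)_y=\Gamma_y(1)$. By Newton's formula $\chi(y-i)=\sum_a\binom ia(-\nabla)^a\chi(y)$, passing from $G$ to $\chi G$ replaces $\Gamma_y$ by $\sum_{a\le p}(-\nabla)^a\chi(y)\,t^a\Gamma_y^{(a)}(t)/a!$. Since $\delta^a\|\Gamma_y^{(a)}\|_{1,\delta}\lesssim\|\Gamma_y\|_{1,\delta}$, this proves (i). Passing to $\Lambda G$ replaces $\Gamma_y$ by $(t-1)\Gamma_{y-1}$, which proves (ii). Finally $\hat G_\zeta(\zeta t)=\sum_{y\bmod K}\zeta^y\Gamma_y(t)$, and (iii) is Parseval's identity.
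\end{proof}

Let $\ell_0$ be the least power of two with $\ell_0\ge32(D+r+1)$, and put $\ell_j=2^j\ell_0$. The \emph{support} of a polynomial is its set of exponents.

\begin{lemma}\label{lem:cut}
Let $b$ have property $\mathcal I(D,C)$ from $|\cdot|$ to $|\cdot|'$. Let $\ell$ be one of the $\ell_j$, let $u\in E[z]$, and put $g=bu$.
\begin{itemize}
\item[(i)] There is $U\in E[z]$, called a cut of $u$ at scale $\ell$, with
\[
\deg U\le3\ell,\qquad U_y=u_y\ \ (y\le\ell),\qquad(\|bU\|')^2\lesssim\sum_y\ee^{-2y/\ell}|g_y|^2 .
\]
\item[(ii)] Let $u$ be supported in an interval $I$ of length at most $16\ell$. Then $u=\Sigma h$ for a sequence $h$ of polynomials of degree at most $D$ such that $h_x=0$ when ${\rm dist}(x,I)>\ell/8$, and $\sum_ye'_y(bh)^2\lesssim\|g\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $K>\deg u+r+32\ell$. At each $K$-th root of unity $\zeta$, property $\mathcal I(D,C)$ gives a polynomial $\hat H_\zeta=u(\zeta)+(z-\zeta)\hat v_\zeta$ of degree at most $D$ with $\|b\hat H_\zeta\|'_{\zeta,\delta}\le C\|g\|_{\zeta,\delta}$. The inverse discrete Fourier transform gives $K$-periodic sequences with
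\begin{equation}\label{eq:lift}
H=u^{\rm per}+\Lambda v,\qquad\sum_{y\bmod K}e'_y(bH)^2\le\frac{C^2}{K}\sum_\zeta\|g\|^2_{\zeta,\delta}\le C^2\sum_y(1+\delta)^{2y}|g_y|^2 .
\end{equation}
Here $u^{\rm per}$ is the periodized coefficient sequence of $u$, viewed as a sequence of constant polynomials. The last step is Parseval's identity for $\zeta\mapsto g(\zeta t)$, with $|t-1|=\delta$.

(i) Put $c=\ee^{-2/\ell}$ and apply \eqref{eq:lift} to $\tilde u(z)=u(cz)$ and $\tilde b(z)=b(cz)$, which inherits the interpolation property. Since $c(1+\delta)\le\ee^{-1/\ell}$, the right-hand side is at most $C^2\sum_y\ee^{-2y/\ell}|g_y|^2$. Let $\chi=1$ on $(-\infty,\ell]$ and $\chi=0$ on $[2\ell,\infty)$. The coefficients of $\Sigma(\chi H)$ equal $\tilde u_y$ for $0\le y\le\ell$, and they vanish for $-r\le y<0$ and for $y>3\ell$.

Let $\tilde U$ be the part of $\Sigma(\chi H)$ with $y\ge0$. Then $\tilde b\tilde U$ has degree at most $4\ell$ and agrees with $\Sigma(\chi\tilde bH)$ for $y\ge0$. By Lemma~\ref{lem:calc}(i), $\|\tilde b\tilde U\|'$ has the required bound. Passing to $U(z)=\tilde U(z/c)$ costs at most the factor $c^{-4\ell}=\ee^8$.

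(ii) After a translation, $I$ starts at $0$. The right-hand side of \eqref{eq:lift} is then $\lesssim\|g\|^2$. Let $\chi=1$ within distance $\ell/16$ of $I$ and $\chi=0$ beyond distance $3\ell/32$. Set $h=u+\Lambda(\chi v)$, where $u$ now stands for its coefficient sequence. Then $\Sigma h=u$, and $h$ vanishes where required.

Consider the window $[y-D-r,y]$. If it meets $I$, then $h=H$ on it, so $e'_y(bh)=e'_y(bH)$. If it misses $I$ but comes within $\ell/8$ of $I$, then $h=\Lambda(\chi v)$ and $H=\Lambda v$ on it. Lemma~\ref{lem:calc} then gives
\[
e'_y(bh)=\delta\,e'_{y-1}(\chi bv)\lesssim\delta\,e'_{y-1}(bv)=e'_y(bH).
\]
These values of $y$ lie in one period, and $e'_y(bh)=0$ for all others.
\end{proof}

We now define the wave packets. Let $n\ge8\ell_0$, and choose $J$ with $8\ell_J\le n<16\ell_J$. For $\varepsilon\in\{0,1\}$ and $\deg g\le n+r$ put
\[
\|g\|_{[\varepsilon]}^2=\sum_y\mu(y)^\varepsilon|g_y|^2,\qquad\mu(y)=\frac1{y+1}+\frac1{n+r+1-y}.
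\]
The weighted case $\varepsilon=1$ is needed only for the induction.

The \emph{interior intervals} are $I_j=[\ell_j/2,3\ell_j]$ and $n-I_j$ for $1\le j\le J$, both of scale $\ell_j$, and the central interval $[\ell_J,n-\ell_J]$, of scale $\ell_J$. For an interior interval $I$ of scale $\ell=\ell_I$, fix a cutoff $\chi_I$ equal to $1$ within distance $\ell/8$ of $I$ and to $0$ beyond distance $\ell/4$. For each $\zeta$ with $\zeta^{32\ell}=1$ we introduce an index $\tau=(I,\zeta)$ and set
\[
\phi_\tau(z)=\Big(\frac{\ell^\varepsilon}{32\ell}\Big)^{1/2}\sum_x\chi_I(x)\,(z/\zeta)^x,\qquad B_\tau=B(\zeta,1/\ell),\qquad D_\tau=D .
\]
We add two \emph{end indices}, with $\phi_\tau=1$ and $\phi_\tau=z^{n-3\ell_0}$, and with $B_\tau=B(1,1)$ and $D_\tau=3\ell_0$. In all cases $\phi_\tau$ is a polynomial of degree at most $n-D_\tau$.

\begin{lemma}\label{lem:synth}
For every inner product norm on $F$ and all $G_\tau\in F[z]$ with $\deg G_\tau\le D_\tau+r$,
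\[
\Big\|\sum_\tau\phi_\tau G_\tau\Big\|_{[\varepsilon]}^2\lesssim\sum_\tau\|G_\tau\|_{B_\tau}^2 .
\]
For $\varepsilon=0$ the same holds, with the norm $\|\cdot\|$, for Laurent polynomials $G_\tau$ supported in $[-p,p]$.
\end{lemma}

\begin{proof}
The contribution of an interior interval $I$ is $\ell^{\varepsilon/2}\Sigma(\chi_IG)$, where $G_x=(32\ell)^{-1/2}\sum_\zeta\zeta^{-x}G_{(I,\zeta)}$. Its support is covered by a bounded number of periods. By Lemmas~\ref{lem:calc} and~\ref{lem:poly}, its squared unweighted norm is $\lesssim\ell^\varepsilon\sum_\zeta\|G_\tau\|_{B_\tau}^2$. Moreover $\mu\lesssim1/\ell$ on its support. The end terms are bounded by Lemma~\ref{lem:poly}, and all the supports have bounded overlap. For Laurent polynomials, multiply by $z^p$ and argue in the same way.
\end{proof}

\begin{proposition}\label{prop:one}
Assume one of the following.
\begin{itemize}
\item[(W)] $\varepsilon=1$, and $b$ has property $\mathcal I(D,C)$ from $|\cdot|$ to $|\cdot|'$ and from $|\cdot|'$ to a third norm $|\cdot|''$.
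\item[(S)] $\varepsilon=0$, $\dim E<\infty$, $b$ is injective on $E[z]$, and $b$ has property $\mathcal I(D,C)$ with $|\cdot|=|\cdot|'=|\cdot|''$.
\end{itemize}
Then every $u\in E[z]$ of degree at most $n$ can be written as
\[
u=\sum_\tau\phi_\tau h_\tau,\qquad\deg h_\tau\le D_\tau,\qquad\sum_\tau(\|bh_\tau\|''_{B_\tau})^2\lesssim\|bu\|_{[\varepsilon]}^2 .
\]
\end{proposition}

\begin{proof}
It suffices to write $u=u_-+u_++\sum_Iu_I$, with $u_-$ supported in $[0,3\ell_0]$, $u_+$ in $[n-3\ell_0,n]$ and $u_I$ in $I$, so that
\begin{equation}\label{eq:whitney}
(\|bu_-\|')^2+(\|bu_+\|')^2+\sum_I\ell_I^{-\varepsilon}(\|bu_I\|')^2\lesssim\|bu\|_{[\varepsilon]}^2 .
\end{equation}
Indeed, $u_\pm$ give the two end terms. For interior $I$, write $u_I=\Sigma h$ by Lemma~\ref{lem:cut}(ii) and put $h_{(I,\zeta)}=(32\ell^{1+\varepsilon})^{-1/2}\sum_x\zeta^xh_x$. The product of $\chi_I$ and the $32\ell$-periodization of $h$ is $h$. Hence $\sum_\zeta\phi_\tau h_\tau=u_I$, and Lemma~\ref{lem:calc}(iii) gives $\sum_\zeta(\|bh_\tau\|''_{B_\tau})^2\lesssim\ell^{-\varepsilon}(\|bu_I\|')^2$.

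Let $U_j$ be a cut of $u$ at scale $\ell_j$. Let $U_j^+$ be the analogous cut from the right end, obtained by reversing $u$ and $b$. The central piece $u-U_J-U_J^+$ has the required support. It also has the required bound, since $\mu\gtrsim1/\ell_J$. By symmetry it remains to split $U_J$.

\emph{Case (W).} Take $u_-=U_0$ and $u_{I_j}=U_j-U_{j-1}$. Then \eqref{eq:whitney} follows from Lemma~\ref{lem:cut}(i) and from $\sum_j\ell_j^{-1}\ee^{-2y/\ell_j}\lesssim1/(y+1)$.

\emph{Case (S).} The same estimate would lose a factor $\log n$, so we argue differently. Let $\Pi_j$ be the orthogonal projection onto the polynomials of degree at most $3\ell_j$ for the inner product $\langle b\,\cdot,b\,\cdot\rangle$, and let $\Pi_{-1}=0$. With $v_j=(\Pi_j-\Pi_{j-1})U_J$ we have
\[
U_J=\sum_{j=0}^Jv_j,\qquad\sum_j\|bv_j\|^2=\|bU_J\|^2\lesssim\|bu\|^2 .
\]
We claim that the energy of $v_j$ decays geometrically towards the boundary. Fix $j$, put $g=bv_j$, and define
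\[
X_i=\sum_y\ee^{-2y/\ell_i}|g_y|^2,\qquad Y_i=\sum_{y>\ell_i}\ee^{-2y/\ell_i}|g_y|^2 .
\]
For $i<j$, let $U_{ij}$ be a cut of $v_j$ at scale $\ell_i$. Its degree is at most $3\ell_{j-1}$, so $\langle g,bU_{ij}\rangle=0$. Also, $bU_{ij}$ agrees with $g$ for $y\le\ell_i$ and has degree at most $4\ell_i$. Therefore
\[
\sum_{y\le\ell_i}|g_y|^2=-\sum_{\ell_i<y\le4\ell_i}\langle g_y,(bU_{ij})_y\rangle\lesssim Y_i^{1/2}X_i^{1/2}.
\]
Since $Y_i\le X_i$, this gives $X_i\lesssim Y_i^{1/2}X_i^{1/2}$, that is, $X_i\lesssim Y_i$. On the other hand $X_{i+1}-X_i\ge(\ee-1)Y_i$. Hence $X_i\le\vartheta X_{i+1}$ for all $i<j$, with $\vartheta<1$ depending only on $r,D,C$. As $X_j\le\|g\|^2$, we obtain
\[
\|bU_{ij}\|\lesssim\vartheta^{(j-i)/2}\|bv_j\|\qquad(0\le i\le j),
\]
where $U_{jj}=v_j$. Now put $u_-=\sum_jU_{0j}$ and $u_{I_i}=\sum_{j\ge i}(U_{ij}-U_{i-1,j})$ for $1\le i\le J$. These pieces have the right supports and add up to $U_J$. Young's convolution inequality gives \eqref{eq:whitney}.
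\end{proof}

\subsection{Decomposition in Several Variables}\label{ssec:several}

Case (S) needs the same norm on both sides, whereas Lemma~\ref{lem:local} shrinks the circles of the other variables. The weighted norms bridge this gap.

Let $b$ be admissible in the variables $z,z_1,\dots,z_{k-1}$. We view it as a polynomial in the distinguished variable $z$, with $E$ and $F$ spaces of vector polynomials in the $z_i$. Each $z_i$ is given one of three types, and the norms on $F$ are the corresponding tensor products.
\begin{itemize}
\item Type L: the degree is unrestricted. We use $\|\cdot\|_{0,1}$ in $|\cdot|$ and $\|\cdot\|_{0,\rho}$ in $|\cdot|'$.
\item Type W: the degree is at most $n_i$ in $E$ and $n_i+r$ in $F$. Both norms use $\|\cdot\|_{[1]}$.
\item Type S: the degrees are as for type W. Both norms use $\|\cdot\|_{[0]}$.
\end{itemize}
Let $\mathcal P(k_L,k_W,k_S)$ be the following statement, for the indicated numbers of variables of each type: for all $d,r$ there are $D,C,\rho,n_0$ such that every admissible $b$ has property $\mathcal I(D,C)$ whenever all $n_i\ge n_0$.

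Admissibility is preserved by affine changes of one variable and by reversal. So it suffices to check the interpolation at $\zeta=0$, $\delta=1$. For the same reason, the statement also gives the property from any radius $\rho'$ to the radius $\rho\rho'$ in the variables of type L.

We also need the operation of \emph{folding}. Let $h=\sum_{i\le p}z_1^ih_i$, and stack the $h_i$ into one vector $\tilde h$. For an arc $B$, the mean of $|bh|^2$ over $z_1\in B$ is a positive definite form in the coefficients of $bh$ with respect to $z_1$. It therefore equals $|b_B\tilde h|^2$, where $b_B$ is an admissible polynomial in the remaining variables, with $d(p+1)$ columns and degree at most $r$. Our constants are uniform over admissible polynomials, so they do not depend on $B$.

\begin{proposition}\label{prop:ind}
The statements $\mathcal P(k_L,k_W,0)$ and $\mathcal P(0,k_W,k_S)$ hold for all $k_L,k_W,k_S\ge0$.
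\end{proposition}

\begin{proof}
Lemma~\ref{lem:local} is $\mathcal P(k_L,0,0)$. By induction, first on $k_W$ and then on $k_S$, it suffices to prove
\begin{align}
\mathcal P(k_L+1,k_W-1,0)\ \text{and}\ \mathcal P(k_L,k_W-1,0)&\ \Longrightarrow\ \mathcal P(k_L,k_W,0),\label{eq:step1}\\
\mathcal P(0,k_W+1,k_S-1)\ \text{and}\ \mathcal P(0,k_W,k_S-1)&\ \Longrightarrow\ \mathcal P(0,k_W,k_S).\label{eq:step2}
\end{align}
Let $u\in E[z]$ be normalized by $\|bu\|_{0,1}=1$. Let $z_1$ have type W in \eqref{eq:step1} and type S in \eqref{eq:step2}. We first make $z_1$ the distinguished variable.

In \eqref{eq:step1} we give $z$ type L. The first hypothesis allows us to apply Proposition~\ref{prop:one}(W) in $z_1$, with radii $1,\rho,\rho^2$ for the variables of type L.

In \eqref{eq:step2} we give $z$ type W, with a degree bound at least $\max(n_0,\deg_zu)$. The first hypothesis allows us to apply Proposition~\ref{prop:one}(S) in $z_1$. Since $4^{-y}\le\mu(y)\le2$, the weighted norm in $z$ lies between $\|\cdot\|_{0,1/2}$ and $\sqrt2\,\|\cdot\|_{0,1}$.

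In both cases we obtain
\[
u=\sum_\tau\phi_\tau(z_1)h_\tau,\qquad\deg_{z_1}h_\tau\le D_\tau,\qquad\sum_\tau\|bh_\tau\|_\tau^2\lesssim1 .
\]
In the norm $\|\cdot\|_\tau$, the variable $z_1$ is averaged over $B_\tau$, while $z$ and the variables of type L are averaged over circles of a fixed radius $\rho'>0$. The other variables keep their norms and degree bounds.

Fold $z_1$ in each $h_\tau$, and apply the second hypothesis with distinguished variable $z$, $\zeta=0$ and $\delta=\rho'$. This gives $h_\tau^*$ of bounded degree in $z$, equal to $h_\tau$ at $z=0$, with the same degree bounds in the other variables. It satisfies $\|bh^*_\tau\|_\tau\lesssim\|bh_\tau\|_\tau$, after a further fixed shrinking of the circles of type L on the left-hand side.

Then $h=\sum_\tau\phi_\tau h_\tau^*$ belongs to $E[z]$, has bounded degree in $z$, and equals $u$ at $z=0$. Lemma~\ref{lem:synth} gives $\|bh\|'_{0,\rho'}\lesssim1$. Because the degree in $z$ is bounded, $\|bh\|'_{0,1}\lesssim1$ as well.
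\end{proof}

We return to $z=(z_1,\dots,z_k)$ and take $\varepsilon=0$ from now on. For $\tau=(\tau_1,\dots,\tau_k)$ put $\phi_\tau=\prod_i\phi_{\tau_i}(z_i)$, $B_\tau=\prod_iB_{\tau_i}$ and $D_\tau=(D_{\tau_i})_i$.

\begin{theorem}\label{thm:atoms}
One can choose $n_0$ and the parameter $D$ of each variable, depending only on $k,d,r$, so that the following holds for all admissible $b$ and all $n$ with $\min_in_i\ge n_0$. Every $u\in\C^N$ can be written as
\begin{equation}\label{eq:analysis}
u=\sum_\tau\phi_\tau h_\tau,\qquad\deg h_\tau\le D_\tau,\qquad\sum_\tau\|bh_\tau\|_{B_\tau}^2\lesssim\|bu\|^2 .
\end{equation}
Conversely, for all vector Laurent polynomials $G_\tau$ supported in $[-p,p]^k$,
\begin{equation}\label{eq:synthesis}
\Big\|\sum_\tau\phi_\tau G_\tau\Big\|^2\lesssim\sum_\tau\|G_\tau\|_{B_\tau}^2 .
\end{equation}
\end{theorem}

\begin{proof}
By $\mathcal P(0,0,k-1)$, Proposition~\ref{prop:one}(S) applies in $z_1$. Fold $z_1$ in each resulting term, use $\mathcal P(0,0,k-2)$ in $z_2$, and continue. At each stage only finitely many block sizes occur, and we take the largest constants. This proves \eqref{eq:analysis}. Inequality \eqref{eq:synthesis} is Lemma~\ref{lem:synth} applied in one variable after another.
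\end{proof}

\subsection{Approximation Property}\label{ssec:approx}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $k,d,r$ there are constants $m,D_*,n_0,\gamma$ with the following property. For every symbol $\f$ of the form \eqref{eq:gram} there is a set $\Q$ of at most $m$ nonzero vector polynomials of degree at most $D_*$ such that, whenever $\min_in_i\ge n_0$, every $u\in\C^N$ has a splitting
\[
u=\sum_{q\in\Q}P_qw_q,\qquad\sum_{q\in\Q}w_q^H\,T_{n-\deg q}(\tilde f_q)\,w_q\le\gamma\,u^HT_n(\f)u .
\]
In particular \eqref{eq:intro} holds.
\end{theorem}

\begin{proof}
Let $D_1$ bound all the $D_{\tau_i}$ of Theorem~\ref{thm:atoms}, and let $D_2$ be given by Lemma~\ref{lem:gen}. Enlarge $n_0$ so that $n_0\ge32(D_2+r+1)$.

For each subset of the variables, reverse $b$ in those variables, form the set $\Q_0$ of the reversed polynomial, and substitute $z_i\mapsto1/z_i$ in those variables. Multiply each resulting vector by the monomial that makes it a polynomial divisible by no $z_i$. Let $\Q$ be the union of these $2^k$ sets. Then we can take $m=2^kD_2$ and $D_*=D_2$.

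Decompose $u$ as in \eqref{eq:analysis}. Call $\tau_i$ a \emph{right} index if it is the right end index or belongs to an interval $n_i-I_j$. For each $\tau$, reverse $b$ and $h_\tau$ in the variables with a right index, apply Lemma~\ref{lem:gen} on the reflected cell, and reverse back. We get scalar Laurent polynomials $a_{\tau,q}$ with
\begin{equation}\label{eq:atq}
h_\tau=\sum_{q\in\Q}a_{\tau,q}\,q,\qquad\sum_{\tau,q}\|a_{\tau,q}\,bq\|_{B_\tau}^2\lesssim\sum_\tau\|bh_\tau\|^2_{B_\tau}\lesssim\|bu\|^2 .
\end{equation}

We check the supports in the variable $z_i$. If $\tau_i$ is a right index, then $a_{\tau,q}q$ is supported in $[D_{\tau_i}-D_2,D_{\tau_i}]$ and $\phi_{\tau_i}$ in $[n_i/2,n_i-D_{\tau_i}]$. Otherwise they are supported in $[0,D_2]$ and in $[0,31n_i/32]$. In both cases the product is supported in $[0,n_i]$.

Put $w_q=\sum_\tau\phi_\tau a_{\tau,q}$. Then $u=\sum_qqw_q$, and each $qw_q$ is a polynomial of degree at most $n$. The lowest and highest exponents of each variable add under multiplication by a scalar Laurent polynomial. Hence $w_q$ is a polynomial of degree at most $n-\deg q$. Finally, \eqref{eq:synthesis} with $G_\tau=a_{\tau,q}bq$ and \eqref{eq:atq} give $\sum_q\|bqw_q\|^2\lesssim\|bu\|^2$. By Lemma~\ref{lem:galerkin} this is the claimed bound, and Theorem~\ref{thm:abstract} gives \eqref{eq:intro}.
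\end{proof}

\subsection{Two-Grid Convergence and Optimal Cost}\label{ssec:opt}

\begin{theorem}\label{thm:tgm}
Let $\f$, $\Q$ and $n$ be as in Theorem~\ref{thm:main}, and let $A=T_n(\f)$. In Algorithm~\ref{alg} use the operators $P_q$, scalar solvers satisfying (b), and any number of block Jacobi steps $I-\omega(I\otimes\hat\f_0^{-1})A$ with $0\le\omega\le2(r+1)^{-k}$. Then
\[
\|{\rm TGM}\|_A^2\le1-\frac1{\kappa\gamma m^2},
\]
a bound that depends only on $k,d,r$ and $\kappa$.
\end{theorem}

\begin{proof}
Since $\hat\f_0=\sum_jb_j^Hb_j$, the Cauchy--Schwarz inequality gives $A\le(r+1)^k\,I\otimes\hat\f_0$. So (a) holds, and (c) is Theorem~\ref{thm:main}.
\end{proof}

Thus optimal solvers for the scalar matrices give an optimal solver for the block matrix, with $O(N)$ additional work per step. The symbols $\tilde f_q$ may have zeros not covered by \cite{ADS,AD}. The next theorem needs no information on the zeros. It applies to the block matrix and, with $d=1$, to the scalar ones. We regard roots of unity and values of the cutoffs as given.

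\begin{theorem}\label{thm:cost}
Let $\f$ satisfy \eqref{eq:gram} and let $\min_in_i\ge n_0$. There is a Hermitian matrix $W\simeq T_n(\f)^{-1}$ that can be set up and applied with FFTs in $O(N\log N)$ operations. There is also such a matrix that can be set up and applied in $O(N)$ exact arithmetic operations. Hence the preconditioned conjugate gradient method reduces the energy norm of the error by a factor $\epsilon\le1/2$ in $O(N\log(1/\epsilon))$ exact arithmetic operations. All constants depend only on $k,d,r$.
\end{theorem}

\begin{proof}
On vector polynomials of degree at most $D_\tau$, let $\Phi_\tau h=\phi_\tau h$. Let $G_\tau$ be the matrix of the Taylor form of Lemma~\ref{lem:poly} for $bh$ at the center $\zeta$ of $B_\tau$. By Theorem~\ref{thm:atoms} and \eqref{eq:schwarz},
\[
W=\sum_\tau\Phi_\tau G_\tau^{-1}\Phi_\tau^H\simeq T_n(\f)^{-1}.
\]
Group the indices by the choice $Q$ of an interval or an end in each variable. Within a group, $\zeta$ runs over a grid of $|Q|$ roots of unity, an end counting as period one. The periods form geometric progressions, so $\sum_Q|Q|\lesssim N$. Moreover $G_\tau=G_Q(\zeta)$ for a positive definite trigonometric polynomial $G_Q$ of bounded size and degree. The group therefore contributes $R_QC_Q^{-1}R_Q^H$, where $C_Q$ is a banded block circulant with symbol $G_Q$, and $R_Q:h\mapsto\Sigma(\chi_Qh)$ has $O(|Q|)$ nonzero entries. Here $\chi_Q$ is the product of the cutoffs, with a unit impulse for an end. This proves the first claim.

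For the second claim we use marching, as in \cite{BR}. Write $G_Q^{-1}={\rm adj}(G_Q)/a$ with $a=\det G_Q$. Replace $a$ by $\tilde a=a+\eta\,{\rm Re}(\zeta_1\cdots\zeta_k)^p$, where $p$ is a bounded integer exceeding the degree of $a$, and $\eta$ is half the minimum of $a$ on the grid. This changes $W$ by at most a factor two. It remains to solve scalar circulant systems with symbol $\tilde a$.

Take the direction with the longest period $K$. The system is a recurrence of order $2p$ for the slices in this direction, and its leading coefficient is $\eta/2$ times a cyclic shift. So a sweep of $K$ steps costs $O(|Q|)$ operations. The sweep maps the $2p$ initial slices affinely to the $2p$ final ones, and the solution corresponds to the unique fixed point of this map. One sweep computes its constant part. An FFT in the other directions splits its linear part into $|Q|/K$ blocks, each the $K$-th power of a companion matrix of order $2p$. Since $|Q|\le K^k$, the fixed point costs $O((|Q|/K)\log(2|Q|))=O(|Q|)$ operations. A second sweep gives the solution.
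\end{proof}

\begin{remark}
Marching is numerically unstable. The $O(N)$ bound is a statement on arithmetic complexity only, and no rounding error analysis is claimed.
\end{remark}

\subsection{Coarse Symbols and the Smallest Eigenvalue}\label{ssec:eig}

The scalar symbols also retain the ill-conditioning of the block matrix.

\begin{theorem}\label{thm:eig}
Let $\f$, $\Q$ and $n$ be as in Theorem~\ref{thm:main}. Then
\[
\lambda_{\min}(T_n(\f))\simeq L_n:=\min_{q\in\Q}\ \min_B\ \frac{\int_B\tilde f_q}{\int_B|q|^2},
\]
where $B$ runs over the cells with half-widths $1/n_i$. For each fixed $\f$ there is a rational $\alpha\ge0$ such that, for $n=(\nu,\dots,\nu)$, the product $\nu^{\alpha}\lambda_{\min}(T_n(\f))$ stays between two positive constants depending on $\f$.
\end{theorem}

\begin{proof}
Each $B_\tau$ is a union of cells with half-widths $1/n_i$ and overlap at most $2^k$. Hence $L_n\|q\|_{B_\tau}^2\lesssim\|bq\|_{B_\tau}^2$. By \eqref{eq:synthesis}, the product estimate of Lemma~\ref{lem:poly} and \eqref{eq:atq},
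\[
L_n\|u\|^2\lesssim L_n\sum_{\tau,q}\|a_{\tau,q}q\|_{B_\tau}^2\lesssim\sum_{\tau,q}\|a_{\tau,q}bq\|_{B_\tau}^2\lesssim\|bu\|^2 .
\]

For the converse, fix $q$ and a cell $B$ with center $\zeta$ and half-widths $1/n_i$. Let $p=D_*+r+1$, $K_i=\lfloor n_i/(2p)\rfloor$ and
\[
\psi(z)=\prod_i\Big(K_i^{-1}\sum_{0\le x<K_i}(z_i/\zeta_i)^x\Big)^p .
\]
Then $\deg(\psi q)\le n$ and $|\psi|\gtrsim1$ on $B$. At $z_i=\zeta_i\ee^{\iota t_i}$ with $|t_i|\le\pi$, we have
\[
|\psi|\lesssim\prod_i(1+n_i|t_i|)^{-p},\qquad|bq|\lesssim\|bq\|_B\prod_i(1+n_i|t_i|)^{p-1}.
\]
Integrating, the Rayleigh quotient of $\psi q$ is $\lesssim\|bq\|_B^2/\|q\|_B^2$.

Finally, replace the means in $L_n$ by the Taylor forms of Lemma~\ref{lem:poly}. By the Tarski--Seidenberg theorem, the resulting minimum is a positive semialgebraic function of $\delta=1/\nu$. Every such function is asymptotic to $c\,\delta^\alpha$ as $\delta\to0$, with $c>0$ and $\alpha$ rational \cite{BCR}. Here $\alpha\ge0$ because $\f$ is bounded.
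\end{proof}

\section{Examples}\label{sec:examples}

The examples in this section are analytical. We report no numerical experiments.

\subsection{A Zero of Order Four}\label{ssec:ex1}

Let $k=1$ and
\[
b(z)=\begin{bmatrix}1-z&-1\\0&1-z\end{bmatrix}.
\]
Then $\f(0)={\rm diag}(0,1)$ and $\det\f=|1-z|^4$. So exactly one eigenvalue vanishes, only at $\theta=0$, and with order four. The null vector $q_1=(1,0)^T$ gives $\tilde f_{q_1}=|1-z|^2$, whose zero has order two. Moreover, testing $I-q_1q_1^H\le\gamma\f$ on $(1,1-z)^T$ forces $\gamma\ge|1-z|^{-2}$. Thus Theorems 2 and 5 of \cite{BDFF}, in the version cited, need an additional hypothesis for zeros of order greater than two.

Now add $q_2=(1,1-z)^T$ and $q_3=(0,1)^T$, with $\tilde f_{q_2}=|1-z|^4$ and $\tilde f_{q_3}=1+|1-z|^2$. Given $u=(u_1,u_2)^T$, let $w_3$ have all its $n+1$ coefficients equal to $u_2(1)/(n+1)$. The first component of $bu$ at $z=1$ is $-u_2(1)$, so $\|bq_3w_3\|^2\le5\|w_3\|^2\le10\|bu\|^2$. The remainder is $q_1w_1+q_2w_2$, with $w_2=(u_2-w_3)/(1-z)$ and $w_1=u_1-w_2$. Its two terms are orthogonal in energy. So these three vectors have the approximation property.

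\subsection{A Fractional Conditioning Exponent}

Let $k=2$, let $t\ge1$ be an integer, and on $\T^2$ put
\[
y=1-z_2,\qquad p=1-z_1+|y|^{2t},\qquad b=z_2^t\begin{bmatrix}p&y\\0&p\end{bmatrix}.
\]
The symbol is singular only at the origin. We show that $\lambda_{\min}(T_{(\nu,\nu)}(\f))$ has exact order $\nu^{-4+1/t}$.

For fixed $z_2$ put $\eta=\nu^{-1}+|y|^{2t}$. Every polynomial $w(z_1)$ of degree at most $\nu$ satisfies $\|pw\|^2\ge\|(1-z_1)w\|^2+|y|^{4t}\|w\|^2\gtrsim\eta^2\|w\|^2$. Back substitution gives
\[
\|u\|\lesssim(\eta^{-1}+|y|\eta^{-2})\|bu\|\lesssim\nu^{2-1/(2t)}\|bu\|,
\]
and integration in $z_2$ gives the lower bound. For the upper bound, use the test vector $\psi q$ of Theorem~\ref{thm:eig} with $q=z_2^t(y,-p)^T$, on the cell centered at $\theta=(0,\nu^{-1/(2t)})$. There $|bq|=|p|^2\lesssim\nu^{-2}$ and $|q|\gtrsim\nu^{-1/(2t)}$.

\subsection{Element Matrices and Penalized Constraints}

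Take the translates of $d$ compactly supported basis functions over a box of a uniform grid. Suppose that the energy is the sum, over all cells, of one positive semidefinite element matrix. A square root of that matrix gives $\f=b^Hb$, so our results apply as soon as $\det\f\not\equiv0$. The constants do not depend on the entries of the element matrix.

Now let $c$ be any matrix polynomial with $d$ columns and degree at most $r$, and let $Z$ be the matrix of $u\mapsto cu$, with no truncation of the product. For admissible $b$ and $\beta\ge0$, the augmented Lagrangian matrix
\[
T_n(\f)+\beta Z^HZ=T_n(b^Hb+\beta c^Hc)
\]
again satisfies \eqref{eq:gram}. The set $\Q$ may depend on $\beta$, but the bounds of Theorems~\ref{thm:main}--\ref{thm:cost} do not. No inf-sup condition is needed for these bounds.

\section{Conclusions}\label{sec:concl}

For sum-of-squares polynomial symbols with nonzero determinant, and for sufficiently large partial dimensions, banded aggregation always reduces a multilevel block Toeplitz matrix to a bounded number of scalar Toeplitz matrices. The reduction is uniform in the symbol and determines the smallest eigenvalue up to a constant. The decomposition behind it gives a solver of linear arithmetic complexity.

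The results have three limits. First, the constants are not explicit, and the family \eqref{eq:q} is very large. The coarse spaces together may have more unknowns than the original problem, so the gain lies in their scalar structure. Selecting a small subfamily, as in Subsection~\ref{ssec:ex1}, is the main practical question. Second, assumption \eqref{eq:gram} covers all nonnegative univariate trigonometric polynomials with nonzero determinant, by the matrix Fej\'er--Riesz theorem, but not all such polynomials in three or more variables. See \cite{Dri} for this and for the bivariate case. Third, we have treated exact Toeplitz matrices on boxes, and other boundary conditions remain to be studied.

\begin{thebibliography}{99}

\bibitem{AS} C.~An and Y.~Su. An aggregation-based two-grid method for multilevel block Toeplitz linear systems. \emph{J. Sci. Comput.}, 98(3), 2024.

\bibitem{AD} A.~Aric\`o and M.~Donatelli. A V-cycle multigrid for multilevel matrix algebras: proof of optimality. \emph{Numer. Math.}, 105:511--547, 2007.

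\bibitem{ADS} A.~Aric\`o, M.~Donatelli, and S.~Serra-Capizzano. V-cycle optimal convergence for certain (multilevel) structured linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 26:186--214, 2004.

\bibitem{BR} R.~E. Bank and D.~J. Rose. Marching algorithms for elliptic boundary value problems. I: The constant coefficient case. \emph{SIAM J. Numer. Anal.}, 14:792--829, 1977.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BDFF22} M.~Bolten, M.~Donatelli, P.~Ferrari, and I.~Furci. A symbol-based analysis for multigrid methods for block-circulant and block-Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.}, 43:405--438, 2022.

\bibitem{BDFF} M.~Bolten, M.~Donatelli, P.~Ferrari, and I.~Furci. Analysis on aggregation and block smoothers in multigrid methods for block Toeplitz linear systems. arXiv:2403.02139, version of March 2024.

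\bibitem{DFT} L.~Ding, X.~Fang, and X.~Tang. The homogeneous Arveson--Douglas theorem. arXiv:2611.41335, 2026.

\bibitem{DFFSS} M.~Donatelli, P.~Ferrari, I.~Furci, S.~Serra-Capizzano, and D.~Sesana. Multigrid methods for block-Toeplitz linear systems: convergence analysis and applications. \emph{Numer. Linear Algebra Appl.}, 28:e2356, 2021.

\bibitem{Dri} M.~A. Dritschel. Factoring non-negative operator valued trigonometric polynomials in two variables. arXiv:1811.06005, 2018.

\bibitem{Eis} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{HX} R.~Hiptmair and J.~Xu. Nodal auxiliary space preconditioning in $H({\rm curl})$ and $H({\rm div})$ spaces. \emph{SIAM J. Numer. Anal.}, 45:2483--2509, 2007.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.

\bibitem{LWXZ} Y.-J. Lee, J.~Wu, J.~Xu, and L.~Zikatanov. Robust subspace correction methods for nearly singular systems. \emph{Math. Models Methods Appl. Sci.}, 17:1937--1963, 2007.

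\bibitem{NSV} D.~Noutsos, S.~Serra-Capizzano, and P.~Vassalos. Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate. \emph{Theoret. Comput. Sci.}, 315:557--579, 2004.

\bibitem{Sch} J.~Sch\"oberl. Multigrid methods for a parameter dependent problem in primal variables. \emph{Numer. Math.}, 84:97--119, 1999.

\bibitem{Serra} S.~Serra. Asymptotic results on the spectra of block Toeplitz preconditioned matrices. \emph{SIAM J. Matrix Anal. Appl.}, 20:31--44, 1998.

\bibitem{Shalit} O.~M. Shalit. Stable polynomial division and essential normality of graded Hilbert modules. \emph{J. Lond. Math. Soc.}, 83:273--289, 2011.

\bibitem{Wid} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308, 1971.

\bibitem{Xu} J.~Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Rev.}, 34:581--613, 1992.

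\end{thebibliography}

\end{document}
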